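# Multilevel Marginal Moment Models: Minimal Matrix Size and the Fourth-Order Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal moment model (MMM) gives the largest expected optimal value of a discrete optimization problem whose objective coefficients have known moments. Fu and Li showed that it is a second-order cone program (SOCP) for binary variables and four moments. We study variables with $r$ levels and coefficients with $2k$ known moments, assuming unrestricted real support and positive definite moment matrices. We prove that four moments are the exact threshold for integer programs. With four moments, each coefficient's term in the model is represented exactly by $O(r^3\log 2\Delta)$ second-order cones. Here $\Delta$ is the range of the levels divided by their smallest gap, and the constant, which we do not compute, depends only on skewness and kurtosis. With $2k\ge6$ moments, whatever their values, the term has no second-order cone representation once there are enough consecutive integer levels.

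For every $k$, we give an explicit exact formulation with $O(rk^2)$ matrix inequalities of size $\min\{r,k+1\}$ per coefficient. This size is optimal among formulations in which the levels are arbitrary objective coefficients and the highest moment is a variable. It is within one of optimal when that moment is fixed. For such adjustable levels, a second-order cone representation exists exactly in the two-level and mean-variance cases.

*Key words:* marginal moment model, persistency, integer programming, second-order cone, semidefinite extension degree, newsvendor problem

## 1. Introduction

Consider the problem

$$Z_{\max}(\tilde c)=\max\{\tilde c^{T}x: x\in\mathcal X\},\tag{1}$$

where each $x_i$ takes one of $r$ values, called its *levels*. The MMM of Bertsimas et al. (2004, 2006) maximizes $E[Z_{\max}(\tilde c)]$ over all distributions with given marginal moments. It also returns the *persistencies*, the probabilities with which the variables take their levels in the worst case. Natarajan et al. (2009) extended the model from binary to integer variables.

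With $2k$ moments, the standard formulation is a semidefinite program with matrices of size $k+1$. It is an SOCP for $k=1$, which partly explains the popularity of mean-variance models. Fu and Li (n.d.) found that the binary model is still an SOCP for $k=2$. This is surprising because the fourth-order moment cone has no second-order cone (SOC) representation (Fawzi 2019, Averkov 2019). Their proof is an explicit elimination, and it leaves open whether the cause is the low order or the binary variables.

We show that each cause suffices alone, for different reasons, and that the conclusion fails when both are removed. The table records whether a coefficient's term is SOC representable. *Adjustable* levels are arbitrary objective coefficients, as needed when an outer problem chooses them.

| Levels | Two moments | Four moments | $2k\ge6$ moments |
|---|---|---|---|
| Two | Yes (known) | Yes (Fu and Li) | Yes (Scheiderer 2021; explicit in Theorem 1) |
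| Any fixed finite set | Yes (known) | **Yes** (Theorem 3) | **No** for $0,\dots,r-1$ with $r$ large (Theorem 4) |
| Three or more, adjustable | Yes (known) | **No** (Theorem 2) | **No** (Theorem 2) |

Three ideas give these results.

1. An optimal dual polynomial has few coefficient sign changes between consecutive Gauss quadrature nodes. Hence $r\times r$ matrices suffice at every order.
2. A representation by $d\times d$ matrices forces scaling limits of its slack function to be sums of squares of $d$-term power functions. This gives all our lower bounds.
3. With fixed levels, two contact points of a quartic dual solution impose a linear relation on its coefficients. This relation removes the only configuration that would need $3\times3$ matrices.

Section 2 gives background. Section 3 states the main theorems and proves the first. Section 4 applies them to a newsvendor with tiered costs, and Section 5 concludes. The remaining proofs are in the Appendix.

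## 2. Preliminaries and Related Literature

### 2.1. Moments and Moment Problems

Let $k\ge1$. For $w=(w_0,\dots,w_{2k})$ and $f=\sum_{l\le2k}f_l\xi^l$, write $w(f)=\sum_l f_lw_l$. Define

$$H(w)=(w_{i+l})_{0\le i,l\le k},\qquad \mathbb M=\{w:H(w)\succeq0\}.$$

Put $v(\xi)=(1,\xi,\dots,\xi^{2k})$ and $v(\infty)=(0,\dots,0,1)$. The cone $\mathbb M$ is the closure of the moment cone of $\mathbb R$. It consists of the finite nonnegative combinations of the vectors $v(\xi)$ with $\xi\in\mathbb R\cup\{\infty\}$.

Throughout, the given moment vector $m$ is *nondegenerate*: $m_0=1$ and $H(m)\succ0$. Such a vector lies in the interior of $\mathbb M$ and is attained by a distribution. It has the Gauss representation

$$m=\sum_{i=1}^k\omega_i\,v(\xi_i)+\omega_\infty v(\infty),\qquad \omega_i>0,\quad\omega_\infty>0.\tag{2}$$

The nodes $\xi_1<\dots<\xi_k$ are the zeros of the $k$-th orthogonal polynomial and do not depend on $m_{2k}$. See Karlin and Studden (1966) and Schmüdgen (2017).

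### 2.2. Moment Models

For $r\ge2$, let

$$\mathcal K_r(m)=\Big\{(p,y):\ p_j=w_{j,0},\ y_j=w_{j,1}\text{ for some }w_1,\dots,w_r\in\mathbb M\text{ with }\sum_jw_j=m\Big\}.\tag{3}$$

Here $p_j$ is the persistency of level $j$, and $y_j$ is the partial mean of the coefficient on that event. The set is compact because $0\preceq H(w_j)\preceq H(m)$. For distinct levels $a=(a_1,\dots,a_r)$, define

$$Y_a(p)=\max\{a^Ty:(p,y)\in\mathcal K_r(m)\},\qquad \mathcal H_a(m)=\{(p,s):s\le Y_a(p)\},$$

with $p$ in the probability simplex. If $p_j=0$, then $w_j$ is a multiple of $v(\infty)$ and can be added to another level. Thus the section $p_j=0$ deletes level $j$.

Let $\mathcal Q$ be the convex hull of the level indicators of the points of $\mathcal X$. Following Bertsimas et al. (2006) and Natarajan et al. (2009),

$$\sup E[Z_{\max}(\tilde c)]=\max\Big\{\sum_i s_i:\ (p_i,s_i)\in\mathcal H_{a_i}(m_i),\ (p_1,\dots,p_n)\in\mathcal Q\Big\}.\tag{4}$$

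For "$\le$", split the moments according to the optimal solution. For "$\ge$", draw $x$ with the given level probabilities, and then draw $\tilde c_i$ with the nondegenerate moments $(1-\varepsilon)w_{ij}/p_{ij}+\varepsilon m_i$ when $x_i$ is at level $j$.

The polytope $\mathcal Q$ does not involve the moments. Our subject is therefore the sets $\mathcal H_a(m)$ and $\mathcal K_r(m)$.

For lines $\ell_j(\xi)=a_j\xi+b_j$, conic duality gives

$$h(a,b):=\max_{(p,y)\in\mathcal K_r(m)}(a^Ty+b^Tp)=\min\{m(P):\deg P\le2k,\ P\ge\ell_j\text{ on }\mathbb R\text{ for all }j\}.\tag{5}$$

The minimum is attained because $w_j=m/r$ is strictly feasible. A feasible $P$ gives a valid inequality with slack

$$m(P)-a^Ty-b^Tp=\sum_jw_j(P-\ell_j).\tag{6}$$

A *contact point* is a real zero of some $P-\ell_j$. If $P$ is optimal, (6) shows that $m$ is a nonnegative combination of vectors $v(z)$ at contact points and of $v(\infty)$. The last vector does not occur if $\deg P=2k$.

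For two lines, (5) is the stop-loss problem, solved analytically up to order four by Jansen et al. (1986); see also Hürlimann (2008).

### 2.3. Conic Representations

The *semidefinite extension degree* $\operatorname{sxdeg}C$ is the least $d$ such that $C$ is a projection of a set defined by finitely many linear matrix inequalities of size at most $d$ (Averkov 2019). A set is SOC representable exactly when $\operatorname{sxdeg}C\le2$. Affine images and sections do not increase the degree.

Averkov (2019), extending Fawzi (2019), proved $\operatorname{sxdeg}\mathbb M=k+1$. That result does not settle the case of fixed moments. Scheiderer (2021) proved that closed convex semialgebraic subsets of the plane are SOC representable. This covers the planar set $\mathcal K_2(m)$, without a size bound.

Averkov and Scheiderer (2023) gave certificates with small matrices for nonnegative univariate polynomials with few monomials. Theorem 1 uses their matrix inequalities. Our polynomials are dense, so we count sign changes in place of monomials.

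## 3. Multilevel Marginal Moment Models: Reformulation and Analysis

### 3.1. Moments of Arbitrary Order

For an open interval $I\ne\mathbb R$ and a polynomial $f$ of degree at most $2k$, put

$$f_I(t)=\begin{cases}(1+t)^{2k}f\big(\frac{\alpha+\beta t}{1+t}\big),&I=(\alpha,\beta),\\ f(\alpha+t),&I=(\alpha,\infty),\\ f(\beta-t),&I=(-\infty,\beta).\end{cases}$$

Let $V(f;I)$ be the number of sign changes in the coefficients of $f_I$. The *Gauss cells* are the $k+1$ components of $\mathbb R\setminus\{\xi_1,\dots,\xi_k\}$. Let $\widehat{\mathcal K}_r(m)$ be the closed convex set of triples $(p,y,\tau)$ obtained by replacing $m_{2k}$ in (3) with a variable $\tau$.

**Theorem 1.** *Let $m$ be nondegenerate and $2\le r\le k$. Then $(p,y)\in\mathcal K_r(m)$ if and only if there are vectors $u_{jI}\in\mathbb R^{2k+1}$, one for each level $j$ and Gauss cell $I$, such that*

$$\begin{aligned}&w_{j,l}=\sum_Iu_{jI}\big((\xi^l)_I\big),&&0\le l\le2k,\\&\sum_jw_j=m,\qquad p_j=w_{j,0},\qquad y_j=w_{j,1},\\&\big(u_{jI,\,i+l+l'}\big)_{0\le l,l'\le r-1}\succeq0,&&0\le i\le2k-2r+2.\end{aligned}\tag{7}$$

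*This system has $r(k+1)(2k-2r+3)$ matrix inequalities of size $r$. With $m_{2k}$ replaced by $\tau$, it represents $\widehat{\mathcal K}_r(m)$.*

For $r>k$, definition (3) already uses matrices of size $k+1\le r$. The proof uses the elementary Lemmas 1 and 2 of Appendix A. Its first step is a form of the classical separation property of Gauss nodes.

*Proof of Theorem 1.* The vectors $v(t)$ with $t\in[0,\infty]$ satisfy the matrix inequalities. Through the first line of (7), they produce positive multiples of all $v(\xi)$ with $\xi\in\mathbb R\cup\{\infty\}$. Hence every point of $\mathcal K_r(m)$ is feasible.

For the converse, fix any lines and an optimal $P$ in (5). We claim that on each Gauss cell $I$, every $P-\ell_j$ is a sum of polynomials that are nonnegative on $I$ and have $V\le2r-2$. Given the claim, Lemma 2 yields $u_{jI}((P-\ell_j)_I)\ge0$. By (6), every feasible point then satisfies $a^Ty+b^Tp\le h(a,b)$ for all $(a,b)$, as required.

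The claim is trivial if $P$ is affine. Otherwise $\deg P$ is even and at least two. Let $z_1<\dots<z_N$ be the contact points outside $I$.

**Step 1: $\deg P\le2N$.** Suppose not. Put $\pi=\prod_i(\xi-z_i)$ and $T=e\pi^2$. Here $e$ is the product of the linear factors at the finite endpoints of $I$, signed to be negative on $I$. Then $\deg T\le\deg P$. Moreover, $T\ge0$ at the Gauss nodes and $T\le0$ at the contact points.

If $\deg T=2k$, then $T$ is monic and $\deg P=2k$. Formula (2) gives $m(T)>0$, while the representation of $m$ by contact points gives $m(T)\le0$.

If $\deg T<2k$, the two representations give $m(T)=0$, so the second has no atom in $I$. Then $m(\pi^2)=0$, contradicting $H(m)\succ0$.

**Step 2: counting.** The line touching at $z_i$ is the tangent of $P$ there. Each of these lines lies above the others at its own contact points. So their slopes are nondecreasing in $i$, and the contact points of one line are consecutive.

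Suppose $\rho\le r$ distinct lines occur. Then $N-\rho$ gaps $(z_i,z_{i+1})$ have the same line at both ends. By Rolle's theorem, each such gap contains two zeros of $P''$. Let $J$ be the component of $\mathbb R\setminus\{z_1,\dots,z_N\}$ containing $I$. By Lemma 1(a), it suffices to prove the claim on $J$. Note that an affine function nonnegative on $J$ has $V=0$.

*Case 1: $J$ is bounded, with the same line $\ell$ at both ends.* Lemma 1(b) gives

$$V(P'';J)\le2N-2-2(N-\rho-1)=2\rho.$$

Two uses of Lemma 1(c) give $V(P-\ell;J)\le2\rho-2$. Now write $P-\ell_j=(P-\ell)+(\ell-\ell_j)$, where $\ell-\ell_j\ge0$ on $J$.

*Case 2: all other $J$.* Now $V(P'';J)\le2\rho-2$. If $\rho<r$, then $V(P-\ell_j;J)\le2\rho\le2r-2$ for every $j$. If $\rho=r$, a line $\ell$ touching at a finite end of $J$ has $V(P-\ell;J)\le2r-2$. Every other line touches beyond such an end, and so lies below the corresponding $\ell$ on $J$. The same decomposition applies.

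**Step 3: the variable $\tau$.** For $\tau>\tau_0:=m_{2k}-\omega_\infty$, the moment vector is nondegenerate with the same nodes, so the proof applies. The polynomial $\prod_i(\xi-\xi_i)^2$ has $V=0$ on every cell, so feasibility forces $\tau\ge\tau_0$. Feasible points with $\tau=\tau_0$ are limits of feasible points with $\tau>\tau_0$. ∎

### 3.2. Adjustable Levels

The levels do not appear in the constraints (7), and the highest moment is only a right-hand side. No formulation with these two properties can use smaller matrices.

**Theorem 2.** *Let $m$ be nondegenerate and $r\ge2$.*

(a) $\operatorname{sxdeg}\widehat{\mathcal K}_r(m)=\min\{r,k+1\}$.

(b) $\min\{r-1,k+1\}\le\operatorname{sxdeg}\mathcal K_r(m)\le\min\{r,k+1\}$.

(c) *$\mathcal K_r(m)$ is SOC representable if and only if $r=2$ or $k=1$.*

The lower bounds allow any finite number of constraints and auxiliary variables, with data depending arbitrarily on $m$. Parts (a) and (b) use slack functions with many zeros, as do the arguments of Fawzi and Averkov. Part (c) needs a finer obstruction: its limiting slack function has only one positive zero, but has a coefficient of the wrong sign.

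### 3.3. Fixed Levels

In an integer program the levels are known, and (4) needs only $\mathcal H_a(m)$. At order four this changes the answer. For $a_1<\dots<a_r$, let

$$\Delta=\frac{a_r-a_1}{\min_j(a_{j+1}-a_j)}.$$

**Theorem 3.** *Let $k=2$ and let $m$ be nondegenerate. For all levels $a_1<\dots<a_r$, the set $\mathcal H_a(m)$ has an exact representation with $O(r^3\log2\Delta)$ three-dimensional second-order cones. The constant depends only on the skewness and kurtosis of $m$.*

Thus the fourth-order MMM of every bounded integer program is an SOCP over $\mathcal Q$. Levels $0,\dots,r-1$ need $O(r^3\log r)$ cones per coefficient. One step of the proof uses compactness, so we obtain neither a numerical constant nor a short formula.

Replacing $\tilde c$ by $\mu+\sigma\tilde c$ with $\sigma>0$ replaces $Y_a(p)$ by $\mu a^Tp+\sigma Y_a(p)$. Means and standard deviations therefore remain linear objective coefficients, which is the property Fu and Li use for project crashing.

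**Theorem 4.** *Let $k\ge3$ and let $m$ be nondegenerate. There is $r_0(m)$ such that, for $r\ge r_0(m)$ and $a=(0,1,\dots,r-1)$,*

$$\operatorname{sxdeg}\mathcal H_a(m)\ge\lceil k/2\rceil+1\ge3.$$

*For some nondegenerate $m$, one can take $r_0=2k+2$.*

For example, the first six moments of a normal distribution rule out an SOC representation for all sufficiently large integer ranges. Theorems 1 and 4 also show that, for large ranges, the necessary matrix size is proportional to the number of moments.

## 4. Application: Newsvendor Problem with Tiered Costs

Several emergency suppliers or salvage channels give a newsvendor the convex cost $\max_j\{a_j(\tilde d-q)+b_j\}$ for an order $q$. Write demand as $\tilde d=\mu+\sigma\tilde c$, where $\tilde c$ has moments $m$. The argument for (4) shows that the worst-case expected cost is

$$h\big(\sigma a,\ b+(\mu-q)a\big).$$

**Corollary 1.** *Let $m$ be nondegenerate.*

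(a) *The epigraph of $h$ is SOC representable if and only if $r=2$ or $k=1$.*

(b) *For $k=2$ and fixed distinct slopes $a$, the epigraph of $(\sigma,b)\mapsto h(\sigma a,b)$ on $\sigma\ge0$ is SOC representable.*

(c) *For $k\ge3$ and $a$ as in Theorem 4, the epigraph of $b\mapsto h(a,b)$ is not SOC representable.*

*Proof.* A closed convex set is SOC representable exactly when its cone of valid affine inequalities is (Scheiderer 2021, Corollary 1.9). The epigraphs in (a) and (b) are these cones for $\mathcal K_r(m)$ and $\mathcal H_a(m)$. In (c), $\mathcal H_a(m)$ is an affine section of the cone of valid inequalities of the epigraph. Apply Theorems 2–4. ∎

With four moments, the worst-case cost is therefore SOC representable jointly in $(q,\mu,\sigma)$ for any number of tiers. With $2k$ moments and $r\le k$ tiers, the proof of Theorem 1 gives the explicit formula

$$h(a,b)=\min\Big\{m(P):\ (P-\ell_j)_I=\sum_{i=0}^{2k-2r+2}t^iS_{jIi}(t)\text{ for all }j,I\Big\},$$

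where each $S_{jIi}$ is a sum of squares of degree at most $2r-2$.

## 5. Conclusion

The number of levels bounds the matrix size needed by a marginal moment model, however many moments are known. For fixed integer levels, order four is the last even order at which second-order cones always suffice.

Two gaps remain. For $4\le r\le k+1$, the degree of $\mathcal K_r(m)$ is $r-1$ or $r$. For large integer ranges and $k\ge3$, the degree of $\mathcal H_a(m)$ lies between $\lceil k/2\rceil+1$ and $k+1$. A short explicit version of Theorem 3 would also be useful for computation.

## References

Averkov G (2019) Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM Journal on Applied Algebra and Geometry* 3(1):128–151.

Averkov G, Scheiderer C (2023) Convex hulls of monomial curves, and a sparse positivstellensatz. arXiv:2303.03826.

Basu S, Pollack R, Roy MF (2006) *Algorithms in Real Algebraic Geometry*, 2nd ed. (Springer).

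Bertsimas D, Natarajan K, Teo CP (2004) Probabilistic combinatorial optimization: Moments, semidefinite programming, and asymptotic bounds. *SIAM Journal on Optimization* 15(1):185–209.

Bertsimas D, Natarajan K, Teo CP (2006) Persistence in discrete optimization under data uncertainty. *Mathematical Programming* 108(2):251–274.

Fawzi H (2019) On representing the positive semidefinite cone using the second-order cone. *Mathematical Programming* 175:109–118.

Fu M, Li X (n.d.) Fourth-order marginal moment model: Reformulations and applications. Manuscript, National University of Singapore.

Gouveia J, Parrilo PA, Thomas RR (2013) Lifts of convex sets and cone factorizations. *Mathematics of Operations Research* 38(2):248–264.

Helton JW, Nie J (2010) Semidefinite representation of convex sets. *Mathematical Programming* 122:21–64.

Hürlimann W (2008) Extremal moment methods and stochastic orders. *Boletín de la Asociación Matemática Venezolana* 15(1–2).

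Jansen K, Haezendonck J, Goovaerts MJ (1986) Upper bounds on stop-loss premiums in case of known moments up to the fourth order. *Insurance: Mathematics and Economics* 5(4):315–334.

Karlin S, Studden WJ (1966) *Tchebycheff Systems: With Applications in Analysis and Statistics* (Interscience).

Natarajan K, Song M, Teo CP (2009) Persistency model and its applications in choice modeling. *Management Science* 55(3):453–469.

Scheiderer C (2021) Second-order cone representation for convex sets in the plane. *SIAM Journal on Applied Algebra and Geometry* 5(1):114–139. Statement numbers follow arXiv:2004.04196.

Schmüdgen K (2017) *The Moment Problem* (Springer).

# Appendix

## A. Auxiliary Results

### A.1. Sign Changes

In $V(f^{(i)};I)$, the exponent $2k$ in the definition of $f_I$ is replaced by $2k-i$. The first lemma collects classical facts (see Basu et al. 2006).

**Lemma 1.**

(a) *If $I\subseteq J$, then $V(f;I)\le V(f;J)$.*

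(b) *If $f\ne0$, then $V(f;I)$ is at most $\deg f$ minus the number of real zeros of $f$ outside $I$, counted with multiplicity.*

(c) *If $f$ is nonconstant and vanishes at $e$ finite endpoints of $I$, then $V(f;I)\le V(f';I)+1-e$.*

*Proof.* (a) One obtains $f_I$ from $f_J$ by positive scalings, coefficient reversals and shifts $t\mapsto t+c$ with $c>0$. None increases the number of sign changes.

(b) Each zero outside $I$, and each missing degree of $f$, gives a nonpositive zero or a missing degree of $f_I$. Apply Descartes' rule to $f_I(-t)$.

(c) For bounded $I$, $V$ counts sign changes of Bernstein coefficients. Those of $f'$ are a positive multiple of the successive differences of those of $f$. Now $V+1$ alternating entries give $V$ alternating differences, and each zero end entry gives one more. For a half-line, differentiation deletes the constant coefficient and preserves the other signs up to a common factor. ∎

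**Lemma 2.** *Let $F\ge0$ on $[0,\infty)$ have degree at most $n$ and at most $2s+1$ coefficient sign changes, where $2s<n$. Then $F$ is a sum of terms $t^iq(t)^2$ with $\deg q\le s$ and $0\le i\le n-2s$.*

*Proof.* We first obtain such terms of degree at most $\deg F$, without the bound on $i$. Use induction on $s$ and then on the number of monomials. Write $F=t^eG$ with $G(0)>0$, and let $\theta=\min_{t\ge0}G$. Then $F-\theta t^e$ is nonnegative on $[0,\infty)$ and has no more sign changes than $F$.

If $\theta=G(0)$, it has fewer monomials. Otherwise it equals $(t-\alpha)^2F_1$ with $\alpha>0$. Multiplication by $t-\alpha$ adds at least one sign change, which is the classical step in the proof of Descartes' rule. So $F_1$ has at most $2s-1$ sign changes, and the induction applies.

Finally, if $i>n-2s$, move an even power of $t$ into $q^2$ so that $i\in\{n-2s-1,n-2s\}$. The degree bound keeps $\deg q\le s$. ∎

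### A.2. Scaling Limits

We use the following result of Scheiderer (2021, Theorem 2.10 and Remark 2.12). Let $C$ be closed and convex with $\operatorname{sxdeg}C\le d$. Then there are finitely many vector spaces $U_i$ of semialgebraic functions, each of dimension at most $d$, such that every affine function nonnegative on $C$ equals on $C$ a sum of squares of elements of $\bigcup_iU_i$.

**Lemma 3.** *Let $C$ be closed and convex with $\operatorname{sxdeg}C\le d$. Let $\gamma:(0,\varepsilon)\to C$ be semialgebraic, and let $\phi_\lambda$ be affine functions nonnegative on $C$. Suppose that*

$$\lim_{\lambda\downarrow0}\phi_\lambda(\gamma(\lambda t))=F(t)\qquad(t>0),$$

*where $F$ is a polynomial of degree at most $2D$. Then:*

(a) $F(2^d)\le(1+2^D)^{2d}\sum_{i=0}^{d-1}F(2^i)$.

(b) *If $d=2$ and $F=(t-1)^2Q$, then all coefficients of $Q$ are nonnegative.*

*Proof.* After diagonalizing, each $\phi_\lambda$ uses at most $d$ squares from each $U_i$. A nonzero semialgebraic germ at $0^+$ is asymptotic to $ct^\theta$ for some $c\ne0$. By elimination, the germs of $U_i\circ\gamma$ have a basis $g_l\sim t^{\theta_l}$ with distinct exponents.

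Write each function being squared as

$$\sum_lc_l(\lambda)\,\lambda^{-\theta_l}g_l(\lambda t).$$

It stays bounded at $t=1,\dots,d$. The matrix $(t^{\theta_l})$ at these points has full column rank, so the $c_l(\lambda)$ are bounded. Passing to a subsequence shows that $F$ is a finite sum of squares of functions

$$R(t)=\sum_{l=1}^dc_lt^{\theta_l}.$$

Since $R^2\le F$ near zero and infinity, we may take all exponents in $[0,D]$.

(a) The sequence $R(2^i)$ satisfies the recurrence with characteristic polynomial $\prod_l(X-2^{\theta_l})$. Hence $|R(2^d)|\le(1+2^D)^d\max_{0\le i<d}|R(2^i)|$. Square and sum.

(b) Each $R$ vanishes at $1$, so it is a multiple of $t^\theta-t^{\theta'}$. By convexity, the linear functional $t^\theta\mapsto\max\{\theta-i-1,0\}$ is nonnegative on $R^2$. Its value on $(t-1)^2Q$ is the coefficient of $t^i$ in $Q$. ∎

### A.3. Factorizations

A *kernel* is a function $S(x,y)$ of a primal variable $x$ and a dual variable $y$. Its *cost* is the least $M$ such that

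$$S(x,y)=\sum_{i=1}^M\langle A_i(x),B_i(y)\rangle$$

with positive semidefinite $2\times2$ matrices.

If the slack kernel of a compact convex set has cost $M$, the set has a representation with $M$ cones (Gouveia et al. 2013). Indeed, one requires matrices $A_i\succeq0$ to reproduce the slack of a point in every supporting inequality, which is a linear system.

Cost is subadditive under sums and partitions into product sets. It does not increase under substitution in one variable, multiplication by a nonnegative function of one variable, or integration of $x$ against a finitely supported measure chosen on the primal side. A kernel $(u(x)-u'(y))^2$ has cost at most one. We need two further rules.

**(K1)** The kernel $f(\xi)$ has cost at most three when $\xi\in\bar I$ and $f$ ranges over polynomials of degree at most four with $f\ge0$ on $I$ and $V(f;I)\le3$. This is Lemma 2. For half-lines it includes $\xi=\infty$, where the value is the coefficient of $\xi^4$.

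**(K2)** Call a kernel *regular* at a base point $(x_0,y_0)$ if it is a finite sum of products $g(x)g'(y)$ whose factors are continuous there. Let $Q$ be a symmetric matrix of regular kernels that is positive definite at the base point. Then

$$(u(x)-u'(y))^TQ(x,y)(u(x)-u'(y))$$

has finite cost near that point, for any vector functions $u,u'$.

To see this, enclose the vector of primal factors at $x_0$ in the interior of a small simplex. Do the same for the dual factors. Barycentric coordinates give $Q=\sum\theta_i(x)\theta'_l(y)Q_{il}$ locally, with nonnegative weights and constant positive definite matrices. The scalar case is essentially Proposition 3.5 of Scheiderer (2021).

The next lemma treats a quartic near a quadruple zero. As in Helton and Nie (2010), strict curvature is used to absorb error terms. Norms of polynomials and functionals are Euclidean coefficient norms.

**Lemma 4.** *Let $\theta>0$, and let $\mathcal E$ be a compact set of linear functionals on polynomials in $\eta$ of degree at most four, each with $E(\eta^3)\ne0$. For some $\varepsilon_0>0$, the kernel*

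$$f(t)+\theta\|E-E'\|^2$$

*has finite cost on the following domain. The primal variable is $(t,E)\in[-\varepsilon_0,\varepsilon_0]\times\mathcal E$. The dual variable is $(f,E')$, where $E'\in\mathcal E$ and $f$ is a monic quartic with $\|f-\eta^4\|\le\varepsilon_0$, $\min f=0$ and $E'(f)=0$.*

*Proof.* By compactness, it suffices to work near each point $(0,E^0;\eta^4,E^1)$. If $E^1(\eta^4)\ne0$, there are no dual points nearby. If $E^0\ne E^1$, the kernel is regular and positive, and (K2) applies with $u=1$, $u'=0$. So let $E^0=E^1$ and $E^0(\eta^4)=0$.

Since $E^0(\eta^3)\ne0$, the implicit function theorem gives a continuous $\beta(t,E)$, vanishing at $(0,E^0)$, such that

$$q_{t,E}=(\eta-t)(\eta-\beta(t,E))\quad\text{satisfies}\quad E(q_{t,E}^2)=0.$$

Choose a real zero $\alpha$ of $f$. It tends to zero as $f\to\eta^4$. Put $\bar q=q_{t,E}$, which is primal, and $q=q_{\alpha,E'}$, which is dual.

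The polynomial $f-q^2$ has degree at most three, is divisible by $(\eta-\alpha)^2$, and is annihilated by $E'$. Hence

$$f-q^2=c\,(\eta-\alpha)^2\big(1-\kappa(\eta-\alpha)\big),\qquad\kappa=\frac{E'((\eta-\alpha)^2)}{E'((\eta-\alpha)^3)}.$$

Dividing by $(\eta-\alpha)^2$ and evaluating at $\beta(\alpha,E')$ shows that $c\ge0$. By (K2), $f(t)-q(t)^2$ has finite cost locally.

Write $q-\bar q=d_0+d_1\eta$ and $T=E(q^2)$. Then

$$q(t)=d_0+d_1t,\qquad T=d_0E(q+\bar q)+d_1E(\eta(q+\bar q))=(E-E')(q^2).$$

For small $\theta'>0$, write what remains of the kernel as

$$\big[q(t)^2+\theta'T^2\big]+\big[\theta\|E-E'\|^2-\theta'T^2\big].$$

The first bracket is a quadratic form in $(d_0,d_1)$ with regular coefficients. It is positive definite at the base point because $E^0(\eta^3)\ne0$. The second is a positive definite form in $E-E'$ with regular coefficients. Apply (K2) to both. ∎

## B. Proofs

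### Proof of Theorem 2

The upper bounds follow from Theorem 1 and (3). Since levels can be deleted, it remains to prove the lower bound in (a) for $r\le k+1$, the lower bound in (b) for $3\le r\le k+2$, and nonrepresentability in (c) for $r=3$, $k\ge2$.

The implicit function theorem applied to (2) gives

$$m=\sum_{i=1}^k\omega_i(t)\,v(\xi_i(t))+\omega_\infty(t)\,t^{2k}v(1/t)\tag{8}$$

for small $t$. The functions are smooth and semialgebraic, and reduce to (2) at $t=0$. The Jacobian here, like those in Step 2, is nonsingular by Hermite interpolation.

**Step 1: dual solutions for (a) and (b).** For (a), let $N=k$ and let $z_1<\dots<z_N$ be the Gauss nodes. For (b), let $N=k+1$ and use the atoms of (8) at a fixed small $t>0$. Put $d=k-N+r-1$, so that $1\le d\le k$. We must show that the degree exceeds $d$.

Let $n=k+1-d$. Assign $z_1,\dots,z_n$ to level $1$, and assign the other $r-2$ atoms to levels $2,\dots,r-1$, one each. Fix $z>z_N$ and put $\pi=\prod_{i\le n}(\xi-z_i)$.

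Let $W$ be the space of polynomials $P-\ell$ with $P=\pi^2G$, $\deg G\le2d-2$ and $\ell$ affine. It has dimension $2d+1$. If $P\ne0$, Rolle's theorem gives $P''$ at least $2k-2d$ zeros in $[z_1,z_n]$. So $P''$ cannot also vanish to order $2d-1$ at $z$. It follows that reduction modulo $(\xi-z)^{2d+1}$ is a bijection from $W$ to the polynomials of degree at most $2d$.

Let $f_0=P_0-\ell$ be the preimage of $(\xi-z)^{2d}$. The zeros just counted, together with the zero of order $2d-2$ at $z$, exhaust those of $P_0''$. Consequently:

- $\deg P_0=2k$, and $P_0''>0$ outside $[z_1,z_n]\cup\{z\}$.
- $P_0$ has no zeros in $[z_1,z_n]$ beyond those of $\pi^2$, counted with multiplicity. Hence $P_0/\pi^2>0$ on $\mathbb R$.
- A tangent of $P_0$ at a point beyond $z_n$ lies strictly below $P_0$ elsewhere. Indeed, $P_0$ is strictly convex on $[z_n,\infty)$, and the tangent is negative to the left of $z_n$.

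Put $S_\lambda=\prod_{i=0}^{d-1}(\xi-z-2^i\lambda)^2$. For small $\lambda$, reduction modulo $(\xi-z)S_\lambda$ is still bijective on $W$. Let $f_\lambda=P_\lambda-\ell_r$ be the preimage of $S_\lambda$. Then $f_\lambda\to f_0$, and $S_\lambda$ divides $f_\lambda$.

Take $\ell_1=0$, and let $\ell_2,\dots,\ell_{r-1}$ be the tangents of $P_\lambda$ at their atoms. Each $P_\lambda-\ell_j$ is a square times a polynomial converging to a positive polynomial of the same degree. So $P_\lambda$ is feasible in (5) for small $\lambda$.

**Step 2: primal curves for (a) and (b).** Give level $r$ mass $t^{2k+1}$ at $z+t$. By the inverse function theorem, semialgebraic changes of order $t^{2k+1}$ in the other atoms and weights restore the moments. In (a), we match $m_0,\dots,m_{2k-1}$ and let $\tau$ vary. In (b), we keep one atom in place and match all moments. Call the resulting point $\gamma(t)$.

The slack (6) at $\gamma(\lambda t)$ is

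$$(\lambda t)^{2k+1}f_\lambda(z+\lambda t)+O(\lambda^{4k+2}).$$

After division by $\lambda^{2k+1+2d}$, it tends to $t^{2k+1}\prod_{i=0}^{d-1}(t-2^i)^2$. This violates Lemma 3(a), so the degree exceeds $d$.

**Step 3: part (c).** In (8), assign the first $k-1$ atoms to level $1$, the atom $\xi_k(t)$ to level $2$, and $1/t$ to level $3$. This defines $\gamma(t)\in\mathcal K_3(m)$. Put

$$\pi_\lambda=\prod_{i<k}(\xi-\xi_i(\lambda)),\qquad P_\lambda=\pi_\lambda^2\,(\lambda^2\xi^2-3\lambda\xi+4).$$

Let $\ell_1=0$, and let $\ell_2,\ell_3$ be the tangents of $P_\lambda$ at $\xi_k(\lambda)$ and $1/\lambda$. We check that these lines lie below $P_\lambda$ for small $\lambda$.

First, $P_\lambda\ge\pi_\lambda^2\ge0$. This also gives $P_\lambda\ge\ell_2$ outside a fixed compact interval. On that interval, $(P_\lambda-\ell_2)/(\xi-\xi_k(\lambda))^2$ converges uniformly to a positive function, because $\pi_0^2$ has positive second derivative beyond its last zero.

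For $\ell_3$, note that

$$\lambda^{2k-2}P_\lambda(\eta/\lambda)\to\hat P=\eta^{2k}-3\eta^{2k-1}+4\eta^{2k-2}.$$

The quadratic $\hat P''/\eta^{2k-4}$ has discriminant $(2k-1)(2k-2)(-28k^2+42k+18)<0$. Thus $\hat P$ minus its tangent at $1$ equals $(\eta-1)^2g(\eta)$, where

$$g=\eta^{2k-2}-\eta^{2k-3}+\cdots$$

is positive on $\mathbb R$. Positivity persists for small $\lambda$.

At $\gamma(\lambda t)$, the first $k$ atoms contribute $C\lambda^2(t-1)^2+o(\lambda^2)$ to (6), for a constant $C$. This is because $\xi_i(\lambda t)-\xi_i(\lambda)=\xi_i'(0)\lambda(t-1)+O(\lambda^2)$. Adding the last atom, the slack divided by $\lambda^2$ tends to

$$(t-1)^2\big[C+\omega_\infty t^{2k-2}g(1/t)\big].$$

The coefficient of $t$ in the bracket is $-\omega_\infty<0$. Lemma 3(b) rules out an SOC representation. ∎

### Proof of Theorem 3

The set $\mathcal H_a(m)$ is the sum of a downward ray and the compact set $\{(p,a^Ty):(p,y)\in\mathcal K_r(m)\}$. We bound the cost of the slack kernel of the latter.

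For each primal point, choose vectors $w_j$. For each dual point $(\sigma,b)$, choose an optimal $P$ for the lines $\ell_j=\sigma a_j\xi+b_j$, and put $f_j=P-\ell_j$. The slack is $\sum_jw_j(f_j)$.

Constants may depend on $m$. By standardizing $m$, they then depend only on skewness and kurtosis. We choose $\delta$, a large $C_0$, a small $\varepsilon_1$ and a smaller $\varepsilon$, in that order. Constants in analytic estimates do not depend on $\varepsilon_1$ or $\varepsilon$; constants in counts and costs may.

**Step 1: every primal measure is spread out.** Put

$$R(\xi)=\sqrt{1+\xi^2},\qquad\chi(\xi,\xi')=\frac{|\xi-\xi'|}{R(\xi)R(\xi')}\le1.$$

Thus $\chi$ is the chordal metric on $\mathbb R\cup\{\infty\}$. Write the slack as $\int f_j(\xi)R(\xi)^{-4}\,d\mu(j,\xi)$, where $\mu$ is a finitely supported primal measure of total mass $M=m((1+\xi^2)^2)$.

For any two points $z,z'$, we have $\int\chi(\xi,z)^2\chi(\xi,z')^2d\mu=m(q^2)$. Here $q$ ranges over a compact set of nonzero polynomials of degree at most two, so the integral has a positive lower bound. Hence there is $\delta>0$ such that:

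**(S)** For any two points, $\mu$ has mass at least $\delta$ at distance at least $2\delta$ from both.

**Step 2: at most one cell is difficult.** Let $T=C_0\Delta>1/\delta$. Cut $[-T,T]$ into intervals $(n,n+\varepsilon R(n))$, shortening the last one, and add the two outer half-lines. This gives $O(\log2\Delta)$ cells. Assign endpoints and $\infty$ to adjacent cells.

By (K1), the dual points with $V(f_j;I)\le3$ for all levels and cells contribute cost $O(r\log2\Delta)$.

Suppose instead that some $V(f_j;N)=4$. By Lemma 1, $P$ has degree four, and the cell $N$ contains the zero of $P'''$ and all real zeros of $P''$. Rescale the dual point so that $P$ is monic.

Applying (S) twice to an optimal primal measure gives two contact points in $[-1/\delta,1/\delta]$ at distance at least $2\delta$. If they belonged to the same line, $P''$ would have two zeros between them at distance at least $2\delta/\sqrt3$. These cannot lie in one cell. So the contact points belong to different levels. Comparing the values of $P'$ there gives $|\sigma|\min_j(a_{j+1}-a_j)=O(\|P''\|)$, and hence

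$$|f_j'(0)|=O(\Delta\|P''\|)\quad\text{for all }j.\tag{9}$$

The cell $N$ is bounded. Indeed, four sign changes on $(T,\infty)$ would force $f_j'(T)<0$, $P''(T)>0$ and $P'''(T)<0$. Then $P''>0$ on $[0,T]$, and equivalence of norms gives $\int_0^TP''\ge cT\|P''\|$ for an absolute $c>0$. For large $C_0$, (9) gives $f_j'(T)>0$, a contradiction. The left half-line is symmetric.

Group these dual points by $N$. On the two half-lines outside $N$, every $f_j$ has $V\le3$, since $P'''$ has no zero there.

**Step 3: reduction to three atoms.** Fix $N$, with left endpoint $n_0$. Restrict $\mu\otimes\mu$ to pairs $(z_1,z_2)$ for which $n_0,z_1,z_2$ are pairwise at distance at least $2\delta$. By (S), the restriction has mass at least $\delta^2$. Normalize it to a probability measure $\nu$. Its marginals vanish on $N$ and are at most $M\delta^{-2}\mu$.

Let $\theta=\delta^2/(2M^2)$. The slack is the integral of

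$$\frac{f_{j_0}(\xi)}{R(\xi)^4}+\theta\frac{f_{j_1}(z_1)}{R(z_1)^4}+\theta\frac{f_{j_2}(z_2)}{R(z_2)^4}\tag{10}$$

against $\mu|_N\otimes\nu$, plus an integral against a nonnegative primal measure outside $N$. The latter has cost $O(r)$.

Split the first integral by the levels $j_0,j_1,j_2$ and the cells $Z_1,Z_2$ containing $z_1,z_2$. At most one of $n_0,z_1,z_2$ is at distance less than $\delta$ from $\infty$. So only $O(\log2\Delta)$ triples $(N,Z_1,Z_2)$ occur. It remains to show that (10) has cost $O(1)$ for each choice of cells and levels.

Rule (K1) handles the dual points with $V(f_{j_0};N)\le3$. For the others, put

$$R_0=R(n_0),\qquad f(\eta)=R_0^{-4}f_{j_0}(n_0+R_0\eta).$$

The cell $N$ becomes $(0,\varepsilon')$ with $\varepsilon'\le\varepsilon$. The Bernstein coefficients of $f$ there alternate in sign, and their fourth difference is $\varepsilon'^4$. So each is at most $\varepsilon'^4$ in absolute value, and

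$$f=\eta^4+O(\varepsilon)\quad\text{coefficientwise}.\tag{11}$$

For bounded $Z_i$ with left endpoint $n_i$, put

$$R_i=R(n_i),\qquad z_i=n_i+R_i\zeta_i,\qquad g_i(\zeta_i)=R_i^{-4}f_{j_i}(z_i).$$

For unbounded $Z_i$, put $g_i=f_{j_i}(z_i)/R(z_i)^4$. Each $g_i$ has cost at most three. After multiplying (10) by a primal factor and removing nonnegative primal multiples of the $g_i$, we need only treat

$$f(t)+\tfrac{\theta}{2}(g_1+g_2),\qquad0\le t\le\varepsilon'.\tag{12}$$

If some $g_i-c_1$ has cost $O(1)$, with $c_1>0$ independent of $\varepsilon$, we are done. Indeed, $f+\theta c_1/2$ then has positive Bernstein coefficients on $(0,\varepsilon')$.

**Step 4: curvature at the other two atoms.** Suppose $Z_i$ is unbounded. Then $R_0\le1/\delta$, so $\|P''\|=O(1)$ by (11). By (9),

$$f_{j_i}(\xi)=\xi^4+O(1)\xi^3+O(1)\xi^2+O(\Delta)\xi+f_{j_i}(0),\qquad f_{j_i}(0)\ge0.$$

For large $C_0$, the polynomial $\big(f_{j_i}-\frac12(1+\xi^2)^2\big)_{Z_i}$ has positive coefficients. So $c_1=1/2$ works.

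Now let both cells be bounded. Then $\chi_i:=\chi(n_0,n_i)\ge\delta$ and $\chi(n_1,n_2)\ge\delta$. The $\eta$-coordinate of $z_i$ is $\eta_is_i$, where

$$\eta_i=\frac{n_i-n_0}{R_0}=\pm\chi_iR_i,\qquad s_i=1\pm\frac{\zeta_i}{\chi_iR_0}.$$

All $f_j$ have the same second derivative, so (11) gives

$$g_i''=R_0^2R_i^{-2}f''(\eta_is_i)=R_0^2\chi_i^2\big(12s_i^2+O(\varepsilon)\big)$$

coefficientwise in $\zeta_i$. Thus $g_i''/R_0^2$ has bounded coefficients and is at least $2\delta^2$ on $[-\varepsilon_1,\varepsilon_1]$.

If $g_i'$ has no zero in this interval, then $g_i\ge\delta^2\varepsilon_1^2/4$ on $[0,\varepsilon]$. Subtracting this constant leaves the third derivative unchanged. By (K1), the constant serves as $c_1$.

The remaining dual points have $g_i'(\alpha_i)=0$ with $|\alpha_i|\le\varepsilon_1$, for $i=1,2$. Write

$$g_i(\zeta)=g_i(\alpha_i)+(\zeta-\alpha_i)^2G_i(\zeta).$$

The polynomial $G_i/R_0^2$ has bounded coefficients and constant term at least $\delta^2$. Let $u(\zeta)=(\zeta,\zeta^2,\zeta^3)$. For small $\varepsilon$, the quartic

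$$G_i(\zeta)-\frac{\delta^2}{4}\,\frac{\|u(\zeta)-u(\alpha_i)\|^2}{(\zeta-\alpha_i)^2}$$

has positive Bernstein coefficients on $(0,\varepsilon)$. Hence $g_i-\frac{\delta^2}{4}\|u(\zeta_i)-u(\alpha_i)\|^2$ has cost at most six. This reduces (12) to

$$f(t)+\frac{\theta\delta^2}{8}\sum_{i=1}^2\|u(\zeta_i)-u(\alpha_i)\|^2.\tag{13}$$

**Step 5: use of the fixed levels.** Define the functionals

$$D_i(q)=\eta_i^{-3}q'(\eta_is_i),\qquad\text{so that}\qquad D_i(\eta^l)=l\,\eta_i^{\,l-4}s_i^{\,l-1}.$$

At $\zeta_i=\alpha_i$, the derivative of $f_{j_0}$ equals $\sigma(a_{j_i}-a_{j_0})$. Also $D_i(f)=4+O(\varepsilon_1)\ne0$. Therefore

$$\kappa:=\frac{D_1(f)}{D_2(f)}\bigg|_{\zeta=\alpha}=\Big(\frac{\eta_2}{\eta_1}\Big)^3\,\frac{a_{j_1}-a_{j_0}}{a_{j_2}-a_{j_0}}.$$

This number is the same for all remaining dual points, so the primal side may use it.

For $|\zeta_i|\le\varepsilon_1$, we have $s_i=1+O(\varepsilon_1/R_0)$. Moreover,

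$$R_0\,|\eta_1^{-1}-\eta_2^{-1}|=\frac{\chi(n_1,n_2)}{\chi_1\chi_2}\in[\delta,\delta^{-2}].$$

Together with (11), these estimates give $\kappa=1+O(\varepsilon_1/R_0)$.

Put $E_\zeta=R_0(D_1-\kappa D_2)$. The same estimates show that $E_\zeta$ is an affine function of $(u(\zeta_1),u(\zeta_2))$ with bounded coefficients, and that

$$E_\zeta(\eta^3)=3R_0(\eta_1^{-1}-\eta_2^{-1})+O(\varepsilon_1).$$

So all $E_\zeta$ lie in a compact set $\mathcal E=\{E:\|E\|\le C,\ |E(\eta^3)|\ge\delta\}$ that depends only on $m$. By construction, $E_\alpha(f)=E_\alpha(1)=0$.

For a small constant $\theta_1>0$, the second term of (13) minus $\theta_1\|E_\zeta-E_\alpha\|^2$ is a fixed positive semidefinite form in six differences. It has cost at most six. What remains is

$$\min f+\big[(f-\min f)(t)+\theta_1\|E_\zeta-E_\alpha\|^2\big].$$

Here $0\le\min f=O(\varepsilon)$. For small $\varepsilon$, Lemma 4 bounds the cost of the bracket in terms of $\mathcal E$ and $\theta_1$ alone. Thus (10) has cost $O(1)$, and the whole slack has cost $O(r^3\log2\Delta)$. ∎

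### Proof of Theorem 4

Let $d=\lceil k/2\rceil$. Translating all levels changes $Y_a$ by a constant, and levels can be deleted. So it suffices to find one finite set of integer levels with $\operatorname{sxdeg}\mathcal H_a(m)>d$.

**Step 1: nearly maximal mass at zero.** Let $\pi$ attain

$$\Lambda=\min\{m(\pi^2):\deg\pi\le k,\ \pi(0)=1\}>0.$$

Fix $0<\varepsilon<\Lambda$ and put $p_0=\Lambda-\varepsilon$. For $\deg q\le k$, we have $m(q^2)-p_0q(0)^2\ge(\varepsilon/\Lambda)\,m(q^2)$. Hence $m-p_0v(0)$ is interior to $\mathbb M$.

It is therefore interior to a cone generated by finitely many $v(z)$ with real $z\ne0$. This remains true after small changes of these points. The points $z_j$ defined by

$$2k\,z_j^{2k-1}=\sigma j,\qquad j\in\mathbb Z,$$

become dense as $\sigma\downarrow0$. So there are $\sigma>0$ and a finite set $J\subset\mathbb Z\setminus\{0\}$ with

$$m=p_0v(0)+\sum_{j\in J}p_jv(z_j),\qquad p_j>0,\qquad\sum_{j\in J}p_j\pi(z_j)^2=\varepsilon,\tag{14}$$

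where the $v(z_j)$ span $\mathbb R^{2k+1}$.

Use the levels $J\cup\{0\}$. Move the atom of level $0$ to $t$, and restore the moments by changing the other weights polynomially in $t$. For small $t>0$, this defines a semialgebraic curve $\gamma(t)=(p,a^Ty)$ in $\mathcal H_a(m)$.

**Step 2: dual solutions.** Let $-\rho$ be the Hermite interpolant of $t^{2k}$ with double nodes $1,2,\dots,2^{d-1}$. Then $\deg\rho\le2d-1\le k$. By the interpolation remainder formula, $f=t^{2k}+\rho$ is nonnegative on $\mathbb R$, vanishes at the nodes, and has $f(2^d)>0$. Define

$$P_\lambda(\xi)=\xi^{2k}+\lambda^{2k-1}\int_0^\xi\rho'(u/\lambda)\,\pi(u)\,du,\qquad b_j=\min_\xi\big(P_\lambda(\xi)-\sigma j\xi\big).$$

The perturbation $P_\lambda-\xi^{2k}$ has degree at most $2k$ and coefficients $O(\lambda^k)$. For small $\lambda$, we obtain the valid inequality $\sigma s+b^Tp\le m(P_\lambda)$ on $\mathcal H_a(m)$.

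**Step 3: the limiting slack.** Coefficientwise, $\lambda^{-2k}P_\lambda(\lambda t)\to f(t)-f(0)$. The minima converge as well, so

$$\lambda^{-2k}\big(P_\lambda(\lambda t)-b_0\big)\to f(t).$$

For $j\in J$, the point $z_j$ is the unique, nondegenerate minimizer of $\xi^{2k}-\sigma j\xi$. Let $\rho_k$ be the coefficient of $t^k$ in $\rho$. Then

$$P_\lambda'(z_j)-\sigma j=\lambda^kk\rho_kz_j^{k-1}\pi(z_j)+O(\lambda^{k+1}).$$

A second-order expansion gives

$$\lambda^{-2k}\big(P_\lambda(z_j)-\sigma jz_j-b_j\big)\to\frac{\big(k\rho_kz_j^{k-1}\pi(z_j)\big)^2}{4k(2k-1)z_j^{2k-2}}=c_k\,\pi(z_j)^2,$$

where $c_k\ge0$ depends only on $k$. By (6) and (14), the slack at $\gamma(\lambda t)$ divided by $\lambda^{2k}$ tends to

$$F(t)=p_0f(t)+c_k\varepsilon.$$

If the degree were at most $d$, Lemma 3(a) would give

$$p_0f(2^d)\le(1+2^k)^{2d}\,d\,c_k\,\varepsilon.$$

This is false when $\varepsilon/p_0$ is below a constant depending only on $k$. Choosing such an $\varepsilon$ in Step 1 proves the first assertion.

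For the second, Steps 2 and 3 use only (14), the spanning property, $\deg\pi\le k$ and $\pi(0)=1$. Take $J=\{1,\dots,2k+1\}$, $\sigma=1$ and $\pi=\prod_{j\le k}(1-\xi/z_j)$. Define $m$ by (14), with $p_0=1/2$, total mass one, and sufficiently small positive weights $p_j$ for $j>k$. This $m$ is nondegenerate, and only the levels $0,\dots,2k+1$ are used. ∎
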